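# The price of averaging: sharp risk bounds for the mean of actions drawn from an empirical likelihood posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao and Jiang (2011) draw linear classification rules from an empirical likelihood (EL) posterior conditioned on a tolerated risk level. They prove that a draw nearly respects that level, and then act on the average of the draws. We ask how much of the guarantee survives averaging. Suppose the predictors are i.i.d. on a finite set whose most likely value has probability $p$. We show that if every draw has risk at most $r$, the worst possible risk of the average is $(1+o(1))\,r\log(1/r)/\log(1/p)$ as $r\to0$. The upper bound allows any labels, any prior, and any number of predictors and draws. It extends to sub-Gaussian and dependent predictors and to unequal costs. The EL-posterior does incur this loss: with fair binary predictors and a standard normal prior, every draw can attain the minimal risk $r^*$ while the average has risk $r^*\log_2(1/r^*)$. For centered normal predictors the worst factor is exactly two. The main tool is a centerpoint theorem, with sharp leading constant, in which entropy takes the place of dimension.

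**Key words:** classification, EL-posterior, posterior mean, Bayes point, halfspace depth, Carathéodory's theorem

## 1 Introduction

Suppose a label $Y\in\{0,1\}$ is predicted from $X\in\mathbb R^q$ by the rule $C(X,\theta)=I(X^T\theta>0)$, with risk $R(\theta)=E|Y-C(X,\theta)|$. Liao and Jiang (2011) construct a joint EL-posterior for the action $\theta$ and its risk $r$. They show that an action drawn from it, conditionally on $r\le r_0$, has true risk not much above $r_0$.

The action they recommend, and use on the German credit data, is the average of many such draws. Their theory does not cover this step, because the set $\{\theta:R(\theta)\le r_0\}$ need not be convex. This paper answers the resulting question: *if each of several linear rules has risk at most $r$, how large can the risk of their average be?* There are three findings.

A. For independent sub-Gaussian predictors, averaging multiplies the risk by at most $(1+o(1))\log(1/r)/\log(1/p)$, where $p$ is the largest probability that a predictor takes a single value. The number of predictors plays no role.

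B. For every nondegenerate marginal distribution on a finite set, this factor is exact, including its constant. For fair binary predictors it is attained by the procedure of Liao and Jiang with a standard normal prior.

C. For centered normal predictors the exact factor is two.

The posterior mean of a linear rule has been studied as the Bayes point (Herbrich, Graepel and Campbell 2001). The known comparisons between its risk and that of a draw restrict the *posterior*. A posterior symmetric about its mean gives a factor two, since the mean then coincides with the majority vote (Langford and Shawe-Taylor 2002). A log-concave posterior gives a factor $e$ (Gilad-Bachrach, Navot and Tishby 2004; Bernstein 2022, Chapter 9). The conditioned EL-posterior has neither property, so we restrict the *predictors* instead. For isotropic log-concave predictors a constant factor follows from the comparability of disagreement and angle (Balcan and Long 2013). That comparability fails for discrete predictors.

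The same failure makes it difficult to learn halfspaces on the discrete cube under noise. Chandrasekaran et al. (2025) reach error $(r^*)^c$ in polynomial time for a constant $c>0$, and the preprint [13] gives a near-optimal guarantee. Those works construct one good rule, whereas we bound every average of good rules. We do not claim that the order $r\log(1/r)$, with an unspecified constant, is beyond their methods. To our knowledge the lower bounds, the exact constant and the role of $p$ are new.

Section 2 gives the setting and Section 3 the main results. Section 4 treats unequal costs, Section 5 exhibits an EL-posterior attaining the worst case, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Averaged Action

### 2.1 Draws from the EL-posterior

Let $D$ consist of $n$ i.i.d. copies of $(Y,X)$, let $\hat R(\theta)$ be the empirical risk, and let $\pi$ be a prior for $(\theta,r)$. Following Theorem 3.1 of Liao and Jiang (2011), the EL-posterior is

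$$P_{EL}(d\theta,dr|D)\propto \exp\{-nK(\hat R(\theta),r)\}\,\pi(d\theta,dr),\tag{2.1}$$

where $K(s,r)=s\log(s/r)+(1-s)\log\{(1-s)/(1-r)\}$. At $s\in\{0,1\}$ we use the continuous extension of $K$ in place of their convention.

Given actions $\theta_1,\dots,\theta_B$, an *average* is any $\bar\theta=\sum_j\lambda_j\theta_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The weights may depend on the data and on the draws.

By Carathéodory's theorem, $\bar\theta$ is an average of at most $q+1$ of the actions, and it can err only where one of these errs. Hence $R(\bar\theta)\le(q+1)\max_jR(\theta_j)$. Section 5 shows that a factor $q$ can occur at arbitrarily small risk levels, so a dimension-free bound needs a condition on $X$.

### 2.2 A condition on the predictors

**Assumption 2.1.** $X$ is an affine function of a random vector $U\in\mathbb R^d$ whose law is at most $e^\Delta\mu$, where $\Delta\ge0$ and $\mu=\mu_1\otimes\cdots\otimes\mu_d$. For some $\kappa,\ell>0$ and $p\in(0,1)$, each $\mu_i$ satisfies:

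(i) it has mean 0 and variance 1, and $\int e^{u^2/\kappa^2}d\mu_i\le2$;

(ii) it gives probability at most $p$ to every closed interval of length $\ell$.

The leading case is $X=(1,U)$ with independent attributes, for which $\Delta=0$ and standardization loses no generality. For an attribute with finitely many values, (ii) holds with $p$ equal to its largest atom. For a general attribute it holds with any larger $p$, once $\ell$ is small. Nothing is assumed about $Y$ given $X$.

## 3 Main Results

**Theorem 3.1.** *Under Assumption 2.1, for every $\epsilon>0$ there is a constant $c_\epsilon$, depending only on $(\epsilon,\kappa,\ell,p)$, with the following property. If $r\in(0,1]$ and $R(\theta_j)\le r$ for $j=1,\dots,B$, then every average satisfies*

$$R(\bar\theta)\le\Psi(r):=r\left\{(1+\epsilon)\frac{\Delta+\log(1/r)}{\log(1/p)}+c_\epsilon\right\}.\tag{3.1}$$

*Proof.* Appendix A.1.

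The reason is roughly as follows. Take $\Delta=0$ and condition on the event that $\bar\theta$ errs, which we may assume has probability at least $r$. Fixing one linear combination of the attributes costs a factor $p$ in probability. The event can therefore fix only about $N=\log(1/r)/\log(1/p)$ combinations, and the others remain noisy.

Carathéodory's theorem is needed exactly in the $N$ fixed directions, but only approximately in the noisy ones, where $o(N)$ further actions suffice. So about $N$ of the actions account for nearly all the errors of the average.

To state sharpness, fix a nondegenerate law $\mu_0$ on $\mathbb R$. Let $\bar R_{\mu_0}(r)$ be the supremum of $R(\bar\theta)$ over all $d$, all laws of $Y$ given $X$, and all averages of actions with risk at most $r$, when $X=(1,U)$ and $U\sim\mu_0^{\otimes d}$.

**Theorem 3.2.** *If $\mu_0$ has finite support and largest atom $p$, then*

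$$\lim_{r\to0}\frac{\bar R_{\mu_0}(r)}{r\log(1/r)}=\frac1{\log(1/p)}.\tag{3.2}$$

*If $\mu_0$ is sub-Gaussian and has no atoms, the limit is zero.*

*Proof.* Appendix A.2.

Rare indicators are thus the most dangerous attributes: for indicators with a small frequency $\eta$, the constant in (3.2) is about $1/\eta$.

We now return to the EL-posterior. Write $Z_n=\int_{r\le r_0}e^{-nK(\hat R(\theta),r)}d\pi$, which is computable from the data and assumed positive.

**Corollary 3.1.** *Suppose Assumption 2.1 holds. Given $D$, let each of $\theta_1,\dots,\theta_B$ have law $P_{EL}(\theta|r\le r_0,D)$, with any dependence among them. With probability at least $1-\delta$, every average satisfies $R(\bar\theta)\le\Psi(\min\{r_n,1\})$, where $c_0$ is a universal constant and*

$$r_n=r_0+c_0\sqrt{\frac{q+\log(2/\delta)}n}+\sqrt{\frac{\log\{2B/(\delta Z_n)\}}{2n}}.$$

*Proof.* The rules have Vapnik-Chervonenkis dimension at most $q$. So the second term bounds $\sup_\theta|\hat R-R|$ with probability at least $1-\delta/2$ (Devroye and Lugosi 2001, Chapters 2–4). Since $K(s,r)\ge2(s-r)^2$, a draw has $\hat R>r_0+t$ with conditional probability at most $e^{-2nt^2}/Z_n$. Take a union bound over the draws and apply Theorem 3.1. Q.E.D.

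For example, let the prior be a fixed product with $r$ uniform, let $r_0<1$, and suppose $\pi(R(\theta)<r_0)>0$. We have $nK(s,r)\le1/(1-r_0)$ whenever $s\le r\le s+1/n\le r_0$. Hence $1/Z_n=O_P(n)$, and $r_n\to r_0$ in probability as long as $\log B=o(n)$.

For normal predictors the logarithm disappears.

**Theorem 3.3.** *Let $X$ be centered normal with nonsingular covariance, $q\ge2$ and $0<r<1/4$. If nonzero actions $\theta_1,\dots,\theta_B$ have risk at most $r$, then $R(\bar\theta)\le2r$. Equality holds for some labels and some pair of actions.*

*Proof.* Appendix A.3.

The geometry behind Theorem 3.1 can be stated without reference to classification. Rado (1946) showed that every law on $\mathbb R^d$ has a point of *depth* at least $1/(d+1)$, meaning that each closed halfspace containing the point has at least that probability.

**Theorem 3.4.** *Let $\mu$ be as in Assumption 2.1 and $\epsilon>0$. For $k\ge k_0(\epsilon,\kappa,\ell,p)$, every probability measure $\nu\le e^k\mu$ has a point of depth at least $\log(1/p)/\{(1+\epsilon)k\}$.*

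*Proof.* Appendix A.4.

In particular, a subset of $\{0,1\}^d$ of density $2^{-m}$ has a point of depth at least $(1-o(1))/m$ as $m\to\infty$, whatever $d$ is. The unit vectors of $\{0,1\}^N$ have density $N2^{-N}$ and no point of depth above $1/N$, so the constant is sharp.

## 4 Unequal Costs

Let the risk be $R(\theta)=E\{w(Y,X)|Y-C(X,\theta)|\}$ with $0\le w\le w_{\max}$. After subtracting a term free of $\theta$, this covers every cost matrix in which an error costs at least as much as the correct decision.

Theorem 3.1 remains true for $r\le w_{\max}$, with $\log(1/r)$ replaced by $\log(w_{\max}/r)$. The Appendix proves it in this form. The costs therefore enter only through a logarithm. For the costs 1 and 5 of the German credit data, $\log(1/r)$ becomes $\log(5/r)$.

## 5 An EL-Posterior That Attains the Worst Case

Fix $N\ge2$ and put $\alpha=1/(N-1/2)$. Let $U_1,\dots,U_N$ be independent fair $\{0,1\}$ variables, and set

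$$X_j=\alpha-U_j,\qquad Y=I(U=0).$$

Take independent priors $\theta\sim \mathcal N(0,I_N)$ and $r\sim\text{Uniform}[0,1]$, and a level $2^{-N}<r_0<2^{1-N}$.

**Theorem 5.1.** *The minimal risk is $r^*=2^{-N}$. Take $B_n$ independent draws from $P_{EL}(\theta|r\le r_0,D)$, where $B_n\to\infty$ and $\log B_n=o(n)$. With probability tending to one, every draw has risk $r^*$ and their arithmetic mean has risk $Nr^*=r^*\log_2(1/r^*)$.*

*Proof.* Appendix A.5.

With five predictors, each draw misclassifies 3.1% of the population and the mean misclassifies 15.6%.

The design also shows that the coefficient of $\Delta$ in (3.1) is sharp for $p=1/2$. Give each unit vector probability $r\le1/N$ and the origin the rest, so that one may take $\Delta=N\log2$. The cyclic shifts of the vector $\theta^\circ$ in Appendix A.5 have risk $r$, and their mean has risk $Nr$. For $r=1/(2N)$ this matches (3.1) as $N\to\infty$.

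## 6 Conclusion

Conditioning the EL-posterior on a risk level controls the risk of each draw. We have determined what this implies for their average: a factor two for centered normal predictors, and asymptotically $\log(1/r)/\log(1/p)$ for i.i.d. predictors with finitely many values. Averaging may well help on a given data set, as it did for Liao and Jiang (2011). With discrete attributes, however, the empirical risk of the average should be checked separately from that of the draws.

Our results are sharp in the limit of small risk, and we have not made $c_\epsilon$ explicit. We also have not determined the exact growth of $\bar R_{\mu_0}$ when $\mu_0$ has infinite support.

## A Appendix

Throughout, $h=\log(1/p)$. In Section A.1, constants depend only on $(\epsilon,\kappa,\ell,p)$, and we take $\epsilon\in(0,1/2)$.

### A.1 Proof of Theorem 3.1

An affine subspace of codimension $m$ has $\mu$-probability at most $p^m$, by an argument of Odlyzko (1988). Rudelson and Vershynin (2015) bound the probability of a neighborhood of such a subspace by $(cp)^m$, but the factor $c$ would change our leading term. The first lemma avoids this loss.

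**Lemma A.1.** *There are constants $0<\zeta<1<\Lambda$ such that, for every probability measure $\nu\le e^k\mu$, the covariance matrix $\Sigma$ of $\nu$ has at most $(1+\epsilon)k/h$ eigenvalues in $[0,\zeta]$ and at most $\epsilon k/h$ eigenvalues in $[\Lambda,\infty)$.*

*Proof.* For $\zeta\in(0,1)$ define

$$\psi(x)=x-1-(1+\zeta)\log\frac{x+\zeta}{1+\zeta},\qquad x\ge0.$$

Then $\psi(1)=0$ and $\psi'(x)=(x-1)/(x+\zeta)$. So $\psi$ is convex and $0\le\psi(x)\le x-1-\log x$. Both $\psi(0)$ and $\psi(\zeta)$ equal $\log(1/\zeta)+O(1)$ as $\zeta\to0$.

*One coordinate.* Let $Q$ be a law on $\mathbb R$ with mean $m$, variance $v$ and $L=\mathrm{KL}(Q\|\mu_i)<\infty$. We use the inequality $\int g\,dQ\le L+\log\int e^g d\mu_i$ with $g=tu$ and $g=t(u^2-1)$. By condition (i), optimizing over $t$ gives

$$m^2\le cL,\qquad |v+m^2-1|\le c(\sqrt L+L).$$

Consequently $\min\{|v-1|,(v-1)^2\}\le c'L$.

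Fix $\eta\in(0,1)$ so small that $1-4\eta/\ell^2>p$ and $K(1-4\eta/\ell^2,p)\ge h/(1+\epsilon/2)$. If $v\ge\eta$, then $\psi(v)\le v-1-\log v\le c''L$.

If $v<\eta$, Chebyshev's inequality gives an interval of length $\ell$ with $Q$-probability at least $1-4\eta/\ell^2$. By condition (ii) and data processing, $L\ge h/(1+\epsilon/2)$. Also $\psi(v)\le\psi(0)$. In both cases

$$\psi(v)+m^2\le AL,\qquad A=c+c''+(1+\epsilon/2)\psi(0)/h.\tag{A.1}$$

The constants $c$ and $c''$ do not depend on $\zeta$. We can therefore fix $\zeta$ so small that $A\le(1+\epsilon)\psi(\zeta)/h$.

*All coordinates.* Under $\nu$, put $m_i=E(U_i|U_1,\dots,U_{i-1})$ and $v_i=E\,\mathrm{Var}(U_i|U_1,\dots,U_{i-1})$. Apply (A.1) to the conditional laws. Jensen's inequality and the chain rule give

$$\sum_i\{\psi(v_i)+Em_i^2\}\le A\,\mathrm{KL}(\nu\|\mu)\le Ak.$$

We have $\operatorname{tr}\Sigma\le\sum_i(v_i+Em_i^2)$. The $i$th pivot of $\Sigma+\zeta I$ in Gaussian elimination is

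$$\min\{t^T(\Sigma+\zeta I)t:\ t_i=1,\ t_l=0\text{ for }l>i\}\ \ge\ v_i+\zeta .$$

Hence $\det(\Sigma+\zeta I)\ge\prod_i(v_i+\zeta)$. The trace and determinant bounds together show that the sum of $\psi$ over the eigenvalues of $\Sigma$ is at most $Ak$.

Each eigenvalue in $[0,\zeta]$ contributes at least $\psi(\zeta)$, which proves the first claim. For the second, choose $\Lambda>1$ with $\psi(\Lambda)\ge Ah/\epsilon$. Q.E.D.

**Lemma A.2.** *There are constants $\gamma\in(0,1/4)$ and $\rho>0$ such that the following holds for all large $k$. Let $\nu\le e^k\mu$ be a probability measure. Let $f_j(u)=t_j^Tu+b_j$ be finitely many affine functions with $\nu(|f_j|>1)\le\gamma$. Then all the $t_j$ lie within distance $\rho$ of a subspace of dimension at most $(1+\epsilon)k/h$.*

*Proof.* Take $\zeta$ from Lemma A.1 with $\epsilon/10$ in place of $\epsilon$. Put $m=\lfloor(1+\epsilon)k/h\rfloor+1$ and $\rho=1/(\gamma\sqrt\zeta)$. Choose $\gamma$ so small that

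$$(1-3\gamma)(1+\epsilon)>1+\epsilon/4,\qquad 2\{e/(2\gamma)\}^{2\gamma m}\le e^{\epsilon k/10}\quad\text{for large }k.$$

Suppose the conclusion fails. Then the $t_j$ span at least $m$ dimensions. Choose $m$ of them spanning a parallelepiped of maximal volume, and label them $t_1,\dots,t_m$. Each is at distance more than $\rho$ from the span of the other $m-1$. Indeed some $t_j$ is that far from this span, and exchanging the two cannot increase the volume.

By Markov's inequality, with $\nu$-probability at least $1/2$, at most $2\gamma m$ of $f_1,\dots,f_m$ exceed 1 in absolute value. There are at most $\{e/(2\gamma)\}^{2\gamma m}$ possible exceptional index sets. So there is $J\subset\{1,\dots,m\}$ with $|J|\ge(1-2\gamma)m$ and

$$\nu(|f_i|\le1\text{ for all }i\in J)\ge e^{-\epsilon k/10}.$$

Condition $\nu$ on this event. Let $P$ project onto the eigenvectors of the conditional covariance with eigenvalues at most $\zeta$. Lemma A.1 gives

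$$\operatorname{rank}P\le(1+\epsilon/10)^2k/h\le(1+\epsilon/4)k/h.$$

For $i\in J$ the conditional variance of $f_i$ is at most 1, so $|(I-P)t_i|\le\zeta^{-1/2}$.

Let $(t_i^*)$ be the basis of $\operatorname{span}(t_i:i\in J)$ dual to $(t_i)$. The distance property gives $|t_i^*|<1/\rho$. Let $W$ be the intersection of this span with $\ker P$, and $P_W$ the orthogonal projection onto it. Since $|P_Wt_i|\le|(I-P)t_i|$,

$$|J|-\operatorname{rank}P\le\dim W=\sum_{i\in J}\langle t_i^*,P_Wt_i\rangle\le\frac m{\rho\sqrt\zeta}=\gamma m.$$

Thus $(1-3\gamma)m\le(1+\epsilon/4)k/h$, contrary to the choice of $\gamma$. Q.E.D.

The next lemma combines Carathéodory's theorem with Maurey's sampling argument (Pisier 1981). Its point is that the dimension $m$ appears with coefficient one.

**Lemma A.3.** *Let $y_1,\dots,y_B$ be points of a Hilbert space, each within distance 1 of a subspace $V$ of dimension $m$. Let $y$ be a convex combination of them. For any integers $T,s\ge1$, some convex combination of at most $m+2s+1$ of the points is within distance $T^{-1/2}+\sqrt{2T(m+1)}/s$ of $y$.*

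*Proof.* Write $y=\sum\lambda_jy_j$ and $y_j=v_j+b_j$, with $v_j\in V$ and $\|b_j\|\le1$. Consider the polytope of probability vectors $\beta$ with $\sum\beta_jv_j=\sum\lambda_jv_j$. Its vertices have at most $m+1$ nonzero entries, and $\lambda$ is the expectation of a random vertex.

Average $T$ independent copies of that vertex. A variance calculation gives a point $\beta$ of the polytope, with support $J$, such that

$$|J|\le T(m+1),\qquad \Big\|\sum(\beta_j-\lambda_j)b_j\Big\|\le T^{-1/2}.$$

The operator $\sum_{j\in J}b_j\otimes b_j$ has trace at most $|J|$. Let $Q$ project onto its $s$ leading eigenvectors, or onto its range if the rank is smaller. On $\ker Q$ the operator has norm at most $|J|/s$.

Now consider the probability vectors $\beta'$ on $J$ satisfying:

- $\sum(\beta'_j-\beta_j)v_j=0$ and $\sum(\beta'_j-\beta_j)Qb_j=0$;
- $\beta'_j=\beta_j$ if $\beta_j>1/s$, and $0\le\beta'_j\le1/s$ otherwise.

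This polytope contains $\beta$. Take a vertex $\beta'$. At most $m+s+1$ of its entries lie strictly between $0$ and $1/s$, and at most $s$ entries are $1/s$ or more. Finally,

$$\|\beta'-\beta\|_2^2\le\|\beta'-\beta\|_\infty\|\beta'-\beta\|_1\le2/s,$$

and so $\|\sum(\beta'_j-\beta_j)y_j\|^2=\|\sum(\beta'_j-\beta_j)(I-Q)b_j\|^2\le2|J|/s^2$. Q.E.D.

**Proposition A.1.** *There is a constant $k_0$ such that the following holds for $k\ge k_0$. Let $\nu$ be a law of $(\sigma,U)\in\{-1,1\}\times\mathbb R^d$ whose $U$-marginal is at most $e^k\mu$. Let $f_1,\dots,f_B$ be affine functions with $\sum\lambda_jf_j\equiv0$ for a probability vector $\lambda$. Then*

$$\delta:=\max_j\nu\{\sigma f_j(U)\le0\}\ge\frac h{(1+\epsilon)k}.$$

*Proof.* Put $N=k/h$. We may assume that all $\lambda_j>0$ and that $\delta\le1/N$, so that $2\delta<\epsilon$ for large $k$. Take $\Lambda,\gamma,\rho$ from Lemmas A.1 and A.2, and put $M=1/(\gamma\epsilon)$.

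*Step 1: choosing a scale.* For $a\in[0,\infty)^B$ write

$$H_a=\sum_j\lambda_j\min(|f_j|,a_j),\qquad \langle a\rangle=\sum_j\lambda_ja_j.$$

Call $\tau>0$ *reachable* if some $a$ has $\langle a\rangle\le M\tau$ and $\nu(H_a<\tau)\le\epsilon$.

Large $\tau$ are not reachable, because $H_a\le\sum\lambda_j|f_j|$. Small $\tau$ are reachable. Indeed, with $a_j=2\tau$, the ratio $H_a/\tau$ increases to $2\sum\lambda_jI(f_j\ne0)$ as $\tau\downarrow0$. By Markov's inequality this limit exceeds 1 outside an event of probability at most $2\delta<\epsilon$.

So some $\tau$ is reachable while $2\tau$ is not. Multiply all the $f_j$ by a common constant to make $\tau=1$, and fix $a$ with

$$\langle a\rangle\le M,\qquad\nu(H_a<1)\le\epsilon.\tag{A.2}$$

*Step 2: an event on which each function is usually small.* The function $x\mapsto\int\min(H_x,2)\,d\nu-\langle x\rangle/M$ is continuous on $[0,\infty)^B$ and tends to $-\infty$ at infinity. Let $a'$ maximize it. Comparison with $x=0$ gives $\langle a'\rangle\le2M$. Since 2 is not reachable, the event $F=\{H_{a'}<2\}$ has $\nu(F)>\epsilon$.

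The right derivative in the $j$th coordinate at $a'$ is $\lambda_j\{\nu(F\cap\{|f_j|>a'_j\})-1/M\}$, and it cannot be positive. Therefore

$$\nu(|f_j|>a'_j\mid F)\le\gamma\quad\text{for every }j.\tag{A.3}$$

*Step 3: reducing the number of functions.* Put $z_j=1+a_j+a'_j$, so that $\langle z\rangle\le3M+1$. The $U$-marginal of $\nu(\cdot|F)$ is at most $e^{k+\log(1/\epsilon)}\mu$. By (A.3) and Lemma A.2, the gradients of the $f_j/z_j$ lie within distance $\rho$ of a subspace of dimension at most $(1+\epsilon)\{k+\log(1/\epsilon)\}/h$.

Enlarge this subspace by the eigenvectors of $\mathrm{Cov}_\nu(U)$ with eigenvalues at least $\Lambda$. By Lemma A.1 there are at most $\epsilon N$ of them. Let $V\subset L_2(\nu)$ consist of the affine functions with gradient in the enlarged subspace. For large $k$ we have $\dim V\le(1+3\epsilon)N$. Each $f_j/z_j$ is within distance $\rho\sqrt\Lambda$ of $V$ in $L_2(\nu)$.

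In $L_2(\nu)\oplus L_2(\nu)$, consider the points

$$y_j=z_j^{-1}\big(f_j,\ \min(|f_j|,a_j)\big).$$

They lie within distance $\rho\sqrt\Lambda+1$ of $V\oplus\{0\}$. Their convex combination with weights $\lambda_jz_j/\langle z\rangle$ is $(0,H_a)/\langle z\rangle$.

Apply Lemma A.3, after rescaling, with $T=\lceil\sqrt k\rceil$ and $s=\lceil\epsilon N\rceil$. For large $k$ it yields a set $J$ with $|J|\le(1+6\epsilon)N$ and numbers $\beta_j\ge0$ such that the functions

$$g=\sum_{j\in J}\beta_jf_j,\qquad \tilde H=\sum_{j\in J}\beta_j\min(|f_j|,a_j)$$

satisfy $\|g\|_2+\|\tilde H-H_a\|_2=O(k^{-1/4})$.

*Step 4: counting errors.* Let $G=\{\sigma f_j>0\text{ for all }j\in J\}$. On $G$ the terms of $g$ have a common sign, so $|g|\ge\tilde H$ and hence $H_a\le|g|+|\tilde H-H_a|$. Chebyshev's inequality gives $\nu(G\cap\{H_a\ge1\})=O(k^{-1/2})$. With (A.2), this gives $\nu(G)\le2\epsilon$ for large $k$. Therefore

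$$1-2\epsilon\le\nu(G^c)\le|J|\,\delta\le(1+6\epsilon)N\delta.$$

Running the argument with a smaller $\epsilon$ gives the stated bound. Q.E.D.

**Proof of Theorem 3.1.** We use the weighted risk of Section 4, scaled so that $w_{\max}=1$. Put $k=\Delta+\log(1/r)+k_0$ and $c_\epsilon=1+(1+\epsilon)k_0/h$. We may assume $R(\bar\theta)\ge r$.

Reweight the law of $(Y,U)$ by the density $w(Y,X)|Y-C(X,\bar\theta)|/R(\bar\theta)$. Let $\nu$ be the resulting law of $(\sigma,U)$, where $\sigma=2Y-1$. Its $U$-marginal is at most $e^\Delta\mu/r\le e^k\mu$.

The functions $f_j=X^T(\theta_j-\bar\theta)$ are affine in $U$, and $\sum\lambda_jf_j\equiv0$. Wherever $\bar\theta$ errs and $\theta_j$ does not, we have $\sigma f_j>0$. Hence $\nu(\sigma f_j\le0)\le r/R(\bar\theta)$ for every $j$. Proposition A.1 gives $R(\bar\theta)\le(1+\epsilon)rk/h\le\Psi(r)$. Q.E.D.

### A.2 Proof of Theorem 3.2

Theorem 3.1 gives the upper bound in (3.2). It also settles the atomless case, in which condition (ii) holds for every $p>0$ with a suitable $\ell$.

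For the lower bound, let $S$ be the support of $\mu_0$. After an affine recoding, $0$ is a most likely value, $1\in S$, and $S\cap(0,1)=\emptyset$. Let $u_-,u',u_+$ be the smallest, second smallest and largest elements of $S$. Fix $\epsilon\in(0,1)$ and put $L=\lceil\epsilon N\rceil$.

*Step 1: isolating the unit vectors.* We claim that for large $N$ there is a matrix $\Xi\in\{u_-,u_+\}^{L\times N}$ for which the only $x\in S^N$ with $\sum x_j=1$ and $\Xi x\in S^L$ are $e_1,\dots,e_N$.

Choose the entries independently and uniformly. Let $x\in S^N$ have sum 1 and $s$ nonzero entries, and suppose it is none of the $e_j$. Since $S\cap(0,1)=\emptyset$, it has a negative entry. With probability $2^{-s}$ a row $\xi$ equals $u_+$ on the positive entries of $x$ and $u_-$ on the negative ones, and then $\xi^Tx>u_+$.

Moreover, $\xi^Tx$ takes no value with probability above $s^{-1/2}$, by the Littlewood-Offord inequality of Erdős (1945). Thus

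$$P(\xi^Tx\in S)\le\min\{1-2^{-s},\,|S|s^{-1/2}\}\le1-c,$$

where $c>0$ depends only on $|S|$. There are $e^{o(N)}$ vectors with $s\le\sqrt N$. The probability that the claim fails is therefore at most

$$e^{o(N)}(1-c)^L+|S|^N\big(|S|N^{-1/4}\big)^L\to0.$$

*Step 2: groups of equal probability.* Write $U=(x,y,y',z)\in S^N\times S^L\times S^L\times S^L$. For an integer $1\le t\le L$, consider the affine equations

$$\sum_jx_j=1,\quad y=\Xi x,\quad y+y'=(u_-+u_+)\mathbf 1,\quad \sum_{l\le t}(z_l-u_-)=u'-u_-,\quad z_l=u_-\ \ (l>t).$$

Their solutions form $N$ groups $G_1,\dots,G_N$, with $x=e_j$ on $G_j$. Each group has probability $t\omega_N$, where

$$\omega_N=p^{N-1}\mu_0(1)\{\mu_0(u_-)\mu_0(u_+)\}^L\mu_0(u_-)^{L-1}\mu_0(u').$$

Since the sample space is finite, a generic linear combination of the equations gives an affine function $g$ that vanishes on it only at the solutions.

Set $Y=I(g(U)>0)$, and let $\theta_j$ have score $Tg(U)+x_j-1/(2N)$ with $T$ large. Then $\theta_j$ errs exactly on $G_j$. The arithmetic mean of these scores equals $1/(2N)>0$ on every group. So each action has risk $t\omega_N$, and their mean has risk $Nt\omega_N$.

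*Step 3: matching the level.* For constants $c_1,c_2>0$ depending only on $\mu_0$,

$$c_1\le\omega_{N+1}/\omega_N\le p,\qquad\log(1/\omega_N)\le N(h+c_2\epsilon)+c_2.$$

Given a small $r$, take the least $N$ with $\omega_N\le\epsilon r$, and put $t=\lfloor r/\omega_N\rfloor$. Then $t\le1/(c_1\epsilon)\le L$ and $(1-\epsilon)r\le t\omega_N\le r$. Hence

$$\bar R_{\mu_0}(r)\ge(1-\epsilon)\,r\,\frac{\log(1/r)-c_2}{h+c_2\epsilon}.$$

Let $r\to0$ and then $\epsilon\to0$. Q.E.D.

### A.3 Proof of Theorem 3.3

After a linear change of variables, $X$ is standard normal. Rescaling the actions and the weights, we may assume $|\theta_j|=1$. Two rules at angle $\phi$ disagree with probability $\phi/\pi$, so all angles between the $\theta_j$ are at most $2\pi r<\pi/2$.

Put $v=\bar\theta/|\bar\theta|$. Write $\theta_j=v\cos\phi_j+u_j\sin\phi_j$, where $u_j\perp v$ is a unit vector and $\phi_j<\pi/2$. We may assume every $\phi_j>0$, since otherwise $R(\bar\theta)\le r$. As $\sum\lambda_ju_j\sin\phi_j=0$, the probability weights $\beta_j\propto\lambda_j\sin\phi_j/\phi_j$ satisfy $\sum\beta_j\phi_ju_j=0$.

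The angle to $\theta_l$ is a geodesically convex function on the open hemisphere centered at $\theta_l$. Its tangent bound at $v$ is $\angle(\theta_j,\theta_l)\ge\phi_l-\phi_ju_j^Tu_l$. Therefore

$$\sum_j\beta_j\angle(\theta_j,\theta_l)\ge\phi_l.\tag{A.4}$$

Write $C_j=C(X,\theta_j)$, $\bar C=C(X,\bar\theta)$, $F=\sum\beta_jC_j$ and $s^2=\sum\beta_j\|C_j-F\|^2$, with $L_2$ norms. Squared distances between rules are disagreement probabilities. So (A.4) gives

$$\|\bar C-F\|^2+s^2=\sum_l\beta_l\|\bar C-C_l\|^2\le\sum_{j,l}\beta_j\beta_l\|C_j-C_l\|^2=2s^2.$$

Also $\|Y-F\|^2+s^2=\sum\beta_jR(\theta_j)\le r$. It follows that

$$R(\bar\theta)\le2\|Y-F\|^2+2\|F-\bar C\|^2\le2r.$$

For equality, take two unit vectors at angle $2\pi r$ and their midpoint $\bar\theta$. Let $Y$ be their common prediction where they agree, and $1-\bar C$ elsewhere. Each has risk $r$, and $\bar\theta$ has risk $2r$. Q.E.D.

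### A.4 Proof of Theorem 3.4

Put $\delta_0=h/\{(1+\epsilon)k\}$, and consider the closed halfspaces of $\nu$-probability above $1-\delta_0$.

Suppose finitely many of them, $\{f_j\ge0\}$, have empty intersection. By Farkas' lemma, $\sum\lambda_jf_j\equiv-c<0$ for a probability vector $\lambda$. The functions $f_j+c$ then contradict Proposition A.1 with $\sigma\equiv1$.

So the family has the finite intersection property. Finitely many of its members cut out a compact box, and hence all members share a point $z$.

If a closed halfspace containing $z$ had probability below $\delta_0$, its open complement would contain a member of the family. That member would miss $z$, which is impossible. Q.E.D.

### A.5 Proof of Theorem 5.1

With $s=\sum_j\theta_j$, the score is $f(U)=\alpha s-\theta^TU$. We have $f(0)=\alpha s$ and $\sum_jf(e_j)=\alpha s/2$. A rule that is correct at the origin therefore errs at some $e_j$, so $R\ge2^{-N}$.

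Let $\mathcal G=\{\theta:R(\theta)=2^{-N}\}$, and consider

$$\theta^\circ=\Big(\tfrac14,\ 1+\tfrac1{4(N-1)},\ \dots,\ 1+\tfrac1{4(N-1)}\Big).$$

Here $\alpha s=1$, and the score is strictly positive at $0$ and $e_1$ and strictly negative elsewhere. Thus $\mathcal G$ contains a neighborhood of $\theta^\circ$, which gives $r^*=2^{-N}$ and $\pi(\mathcal G)>0$.

If $s<0$, the rule errs at both $0$ and $\mathbf 1$, because $\alpha<1$. So $s>0$ almost everywhere on $\mathcal G$. By permutation symmetry, $E_\pi(\theta|\mathcal G)=c\mathbf 1$ with $c>0$.

The conditioned posterior has density proportional to $g_n(\hat R(\theta))$ with respect to the prior of $\theta$, where $g_n(x)=\int_0^{r_0}e^{-nK(x,r)}dr$. There are finitely many distinct rules, so $\hat R\to R$ uniformly, almost surely.

By Laplace's method, $\sqrt n\,g_n(x)\to\sqrt{2\pi x(1-x)}$ uniformly for $x$ near $2^{-N}$. Outside $\mathcal G$ we have $R\ge2^{1-N}>r_0$, so $g_n(\hat R)$ is uniformly exponentially small there.

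The posterior density with respect to the prior therefore converges uniformly to $I_{\mathcal G}/\pi(\mathcal G)$, and the posterior mass outside $\mathcal G$ is exponentially small. Since $\log B_n=o(n)$, all draws lie in $\mathcal G$ with probability tending to one. The posterior mean tends to $c\mathbf 1$ and the posterior variance stays bounded, so the mean of the draws tends to $c\mathbf 1$ in probability.

The score of $c\mathbf 1$ is $c(N\alpha-\sum_jU_j)$, and $1<N\alpha<2$. Every action near $c\mathbf 1$ thus errs exactly at $e_1,\dots,e_N$, and has risk $N2^{-N}$. Q.E.D.
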